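\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Paced DPCP-p: A Distributed Locking Protocol with an Order-Optimal Capacity Bound for Parallel Real-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A parallel real-time job may request a lock many times, and the response-time bound of the distributed protocol DPCP-p allows for one lower-priority critical section at every request. We add one rule to DPCP-p, which spaces out the grants to critical sections of similar length, and prove a response-time bound in which lower-priority blocking no longer depends on the number of requests. With the rule switched off, the bound is never larger than that of DPCP-p. For constrained-deadline DAG tasks with non-nested critical sections and at most $\kappa$ resources per task, we obtain the capacity bound $36\kappa^2+32\kappa+26$, relative to the path lengths, the total density, the resource densities and the critical-section lengths. For implicit deadlines this is also a speedup factor. In contrast, the speedup factor of DPCP-p under federated scheduling on $m$ processors is at least $(m-1)/5$, even with one resource. The quadratic order is optimal when $m$ is unrestricted: no scheduler has a capacity bound below $\kappa(\kappa+1)/2$, and no deterministic scheduler that cannot tell identical sibling vertices apart has a speedup factor below that value.
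\end{abstract}

\section{Introduction}
Federated scheduling~\cite{Li14} gives independent parallel tasks with implicit deadlines a simple guarantee. All deadlines are met if the total utilization is at most half of the platform and every path is at most half as long as its deadline. It is natural to ask for such a guarantee when the tasks also share resources through locks.

Several locking protocols and blocking analyses are available under federated scheduling~\cite{Dinh18,Jiang19,Jiang21,Chen21,Yang20}. Among them, DPCP-p of Yang et al.~\cite{Yang20} extends the Distributed Priority Ceiling Protocol (DPCP)~\cite{Raj88} and serves each global resource on a fixed processor. Their main theorem bounds the response time of a path $\lambda_i$ on $m_i$ processors by
\begin{equation}
\label{eq:old}
\mathcal{L}(\lambda_i)+B_i+b_i+(I_i^{\text{intra}}+I_i^A)/m_i ,
\end{equation}
where the terms are the path length, the inter-task and intra-task blocking, and the intra-task and agent interference. The term $B_i$ charges either one lower-priority critical section per request of the path, or all the lower-priority critical sections that can arrive. Both charges can far exceed the deadline in a lightly loaded system.

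Speedup factors that do not grow with the platform are known for sequential sporadic tasks with one request per job~\cite{Huang16,Bruggen17}. For several requests per job, the known approximation bounds concern frame-based sequential tasks~\cite{Chen20}. We are not aware of such a guarantee for sporadic tasks with arbitrarily many requests, whether sequential or parallel.

The obstacle lies in the protocols themselves. If a free lock is always granted, a long critical section can slip in between any two short ones of an urgent job. We show that this forces a speedup factor of $\Omega(m)$ under federated scheduling on $m$ processors. Hence no sharper analysis of unmodified DPCP-p can give the guarantee.

This paper presents \emph{paced DPCP-p}, which groups requests into classes and keeps a minimum distance between two grants in a class. We consider constrained-deadline DAG tasks with non-nested critical sections, each task using at most $\kappa$ resources any number of times.
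\begin{itemize}
\item Theorem~\ref{thm:rta} bounds the response times under paced DPCP-p. Without pacing, the protocol is DPCP-p and the bound is at most~(\ref{eq:old}). With pacing, lower-priority blocking on a processor is limited to a chosen fraction of the window plus a few critical sections, at the price of a pacing delay.
\item Theorem~\ref{thm:capacity} gives a polynomial-time configuration with capacity bound $36\kappa^2+32\kappa+26$, as defined in Sect.~\ref{sec:model}. For implicit deadlines this is a speedup factor, even against clairvoyant schedulers. It is independent of the numbers of requests, tasks and processors, and of the total number of resources.
\item Theorem~\ref{thm:eager} proves the $\Omega(m)$ bound above. Theorem~\ref{thm:lower} shows that, for unrestricted $m$, every scheduler has capacity bound at least $\kappa(\kappa+1)/2$. The same value bounds the speedup factor of every deterministic scheduler that cannot distinguish identical sibling vertices at runtime.
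\end{itemize}

\section{System Model and Terminologies}
\label{sec:model}
We use the task model and most of the notation of~\cite{Yang20}. There are $n$ tasks $\tau_1,\dots,\tau_n$ and $m\geq2$ identical processors $\wp_1,\dots,\wp_m$. Overheads are ignored.

\noindent\textbf{Parallel Tasks.}
Task $\tau_i$ releases jobs at least $T_i$ apart, with relative deadline $D_i\leq T_i$. Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$. A job $J_i$ executes the vertices $v_{i,x}$ of a Directed Acyclic Graph (DAG). Vertex $v_{i,x}$ has Worst-Case Execution Time (WCET) $C_{i,x}$, and $C_i=\sum_xC_{i,x}$. A vertex of a released job is \emph{pending} if it is unfinished and has no unfinished predecessor. A \emph{complete path} $\lambda_i$ runs from a source to a sink. Its length $\mathcal{L}(\lambda_i)$ is the total WCET of its vertices, and $\mathcal{L}_i^\ast$ is the largest such length. The worst-case response time of $\tau_i$ is $R_i$.

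\noindent\textbf{Shared Resources.}
A vertex is a sequence of non-critical sections and non-nested critical sections of positive length, in unknown order. Vertex $v_{i,x}$ spends at most $C'_{i,x}$ in non-critical sections. It requests resource $\ell_q$ at most $N_{i,x,q}$ times, for at most $L_{i,q}$ units of execution each. All these bounds can be attained together, so $C_{i,x}=C'_{i,x}+\sum_qN_{i,x,q}L_{i,q}$. Summing $N_{i,x,q}$ over the DAG gives $N_{i,q}$, and summing over $\lambda_i$ gives $N^\lambda_{i,q}$. The tasks that use $\ell_q$ form the set $\tau(\ell_q)$. Each task uses at most $\kappa\geq1$ distinct resources.

\noindent\textbf{Scheduling.}
Tasks have distinct fixed priorities $\pi_i$, where larger is more urgent. Under federated scheduling the tasks are assigned to disjoint clusters of processors. The cluster of $\tau_i$ is $\wp(\tau_i)$ and has $m_i$ processors. A cluster is either dedicated to one \emph{heavy} task, or is a single processor shared by \emph{light} tasks. We let the partitioning algorithm decide which tasks are heavy. Scheduling in a cluster is preemptive and work-conserving. That is, a ready vertex of $\tau_i$ waits only if every processor of the cluster executes another vertex of $\tau_i$, a vertex of a higher-priority task, or an agent (see Sect.~\ref{sec:protocol}). The order among the vertices of one task is arbitrary.

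\noindent\textbf{Performance Metrics.}
Define the densities $\delta_i=C_i/D_i$, $\delta_{i,q}=N_{i,q}L_{i,q}/D_i$ and $\delta^\Phi_q=\sum_i\delta_{i,q}$. The \emph{load} $\Delta$ of a task set is the largest of
\begin{equation}
\label{eq:load}
\max_i\frac{\mathcal{L}_i^\ast}{D_i},\quad
\frac1m\sum_i\delta_i,\quad
\max_q\delta^\Phi_q,\quad
\max_{q}\max_{\tau_i,\tau_j\in\tau(\ell_q)}\frac{L_{j,q}}{2D_i}.
\end{equation}
A scheduler has \emph{capacity bound} $s$ if it meets all deadlines of every task set with $\Delta\leq1/s$. For implicit deadlines and no resources, this is the capacity augmentation bound of~\cite{Li14}.

Running at speed $s$ divides all execution times by $s$. A task set is \emph{feasible} if every job sequence it can generate has a schedule that meets all deadlines. A scheduler has \emph{speedup factor} $s$ if, at speed $s$, it meets all deadlines of every task set that is feasible at speed $1$.

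\section{The Locking Protocol Paced DPCP-p}
\label{sec:protocol}

\subsection{The Synchronization Framework}
We keep the framework of DPCP-p. A resource is \emph{local} if only one task uses it, and \emph{global} otherwise. The local resources form the set $\Phi^L$. Every global resource is placed on one processor, and $\Phi(\wp_k)$ is the set placed on $\wp_k$. A request to $\ell_q\in\Phi(\wp_k)$ is executed on $\wp_k$ by an \emph{agent}, which takes precedence over all vertices.

A request has the priority of its task. The \emph{ceiling} of a global resource $\ell_q$ is $\Pi_q=\max\{\pi_j:\tau_j\in\tau(\ell_q)\}$. The \emph{processor ceiling} of $\wp_k$ is the largest ceiling of a locked resource in $\Phi(\wp_k)$, or $-\infty$ if there is none.

\subsection{Class Structure}
On each processor $\wp_k$, the pairs $(j,q)$ with $\ell_q\in\Phi(\wp_k)$ and $\tau_j\in\tau(\ell_q)$ are partitioned into \emph{classes}. A request of $\tau_j$ to $\ell_q$ belongs to the class of $(j,q)$. For a class $g$, let $\bar L_g=\max_{(j,q)\in g}L_{j,q}$.

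Each class $g$ has a \emph{rate} $\rho_g\in(0,\infty]$. It is \emph{paced} if $\rho_g<\infty$, and \emph{unpaced} otherwise. At runtime a class is \emph{open} unless Rule~4 below has closed it.

\subsection{Locking Rules}
Simultaneous events are processed one at a time, and ties are broken arbitrarily.

\textbf{Rule 1.} A vertex that requests a local resource locks it if it is free, and suspends otherwise. The holder executes the critical section in its cluster. On release, the lock passes at once to a waiting vertex, if there is one.

\textbf{Rule 2.} A vertex that requests $\ell_q\in\Phi(\wp_k)$ suspends, and its request \emph{waits} on $\wp_k$. A waiting request is \emph{eligible} if its priority exceeds the processor ceiling and its class is open. Whenever eligible requests exist on $\wp_k$, one of highest priority is \emph{granted} its lock.

\textbf{Rule 3.} Granted requests execute on $\wp_k$ preemptively by priority. When a request finishes, its lock is released and its vertex resumes.

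\textbf{Rule 4.} If a request of $\tau_j$ to $\ell_q$ is granted at time $x$, its class $g$ is closed during $[x,\,x+L_{j,q}/\rho_g)$.

If all classes are unpaced, Rule~4 has no effect and the protocol is DPCP-p. A closed class does not occupy its processor.

For example, let two sequential implicit-deadline tasks run on a processor each and share a resource placed on a third. The higher-priority task $\tau_1$ has $D_1=300$ and repeats 20 times a critical section of length 1 followed by a non-critical section of length 4. Task $\tau_2$ has $D_2=6000$ and consists of 20 critical sections of length 50. If both are released together, DPCP-p lets $\tau_2$ take the lock in every gap left by $\tau_1$, so $\tau_1$ needs more than 950 time units. Now leave $\tau_1$ in an unpaced class and give $\tau_2$ a class of rate $1/4$. The grants to $\tau_2$ are then at least 200 apart, and Sect.~\ref{sec:rta} shows that both tasks meet their deadlines.

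We call a global request \emph{$i$-relevant} if its resource has ceiling at least $\pi_i$. The next lemma records the properties of priority ceilings~\cite{Sha90,Yang20} that survive pacing.

\begin{lemma}
\label{lem:ceiling}
For every task $\tau_i$ and processor $\wp_k$ the following hold.
\begin{itemize}
\item[(a)] While the processor ceiling is at least $\pi_i$, $\wp_k$ executes an $i$-relevant request.
\item[(b)] At any time, at most one $i$-relevant request of priority below $\pi_i$ is granted and unfinished on $\wp_k$.
\item[(c)] While a request of $\tau_i$ in a class $g$ on $\wp_k$ is unfinished, no lower-priority request in $g$ is granted. If $g$ is unpaced, no lower-priority request at all is granted on $\wp_k$ during that time.
\end{itemize}
\end{lemma}
\begin{proof}
List the granted unfinished requests on $\wp_k$ in order of grant. By Rule~2, the priority of each exceeds the ceilings of all earlier ones. So priorities and ceilings both increase strictly along the list. The last request therefore executes and determines the processor ceiling, which gives (a). Every request after an $i$-relevant one has priority above $\pi_i$, which gives (b).

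For (c), suppose that such a lower-priority request is eligible. The processor ceiling is then below $\pi_i$, so the request of $\tau_i$ is still waiting. In both cases $g$ is open. Hence the request of $\tau_i$ is eligible too, and Rule~2 prefers it.
\end{proof}

Consider the $i$-relevant requests of priority below $\pi_i$. Let $\beta_i^k$ be their largest length bound $L_{j,q}$ on $\wp_k$, and let $\beta_{i,g}$ be the largest in class $g$. Either value is $0$ if there is no such request.

\begin{lemma}
\label{lem:amortized}
In any interval of length $t>0$, the $i$-relevant requests of priority below $\pi_i$ execute on $\wp_k$ for at most
\begin{equation}
\label{eq:xi}
\xi_i^k(t)=\beta_i^k+\sum_{g\text{ on }\wp_k:\ \beta_{i,g}>0}(\rho_g\,t+\beta_{i,g}).
\end{equation}
\end{lemma}
\begin{proof}
Assume that all classes in the sum are paced, since otherwise $\xi_i^k(t)=\infty$. By Lemma~\ref{lem:ceiling}(b), the requests granted before the interval contribute at most $\beta_i^k$. Consider those granted inside it in one class $g$. Their closed periods are disjoint, and all but the last lie inside the interval. So the length bounds of all but the last sum to at most $\rho_gt$, and the last is at most $\beta_{i,g}$.
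\end{proof}

\section{Worst-Case Response Time Analysis}
\label{sec:rta}
We verify candidate bounds $\hat R_j\in(0,D_j]$ for all tasks together. A job of $\tau_j$ released at time $a$ \emph{overruns} at $a+\hat R_j$ if it is unfinished then.

An interval $[a,a+t)$ with $0<t\leq\hat R_i$ is a \emph{window} of a complete path $\lambda_i$ if a job $J_i$ is released at $a$, a vertex of $J_i$ on $\lambda_i$ is pending at every instant of $[a,a+t]$, and no job overruns before $a+t$. In a window, $J_i$ is the only unfinished job of $\tau_i$. A job of $\tau_j$ that is present in a subinterval $[x,x+y)$ of the window was released in $(x-\hat R_j,\,x+y)$. The number of such jobs is thus at most
\[
\eta_j(y)=\lceil(y+\hat R_j)/T_j\rceil .
\]

\subsection{Blocking and Interference}
Let $\wp(\lambda_i)$ be the set of processors that host a global resource requested by $\lambda_i$. Consider an instant of a window, and let $v$ be the pending vertex of $\lambda_i$. Suppose first that $v$ has an unfinished request on $\wp_k$ that is not executing. Then $\lambda_i$ incurs
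\begin{itemize}
\item \emph{pacing delay}, if the processor ceiling is below $\pi_i$, in which case the request waits and its class is closed;
\item \emph{inter-task blocking} on $\wp_k$, if the processor ceiling is at least $\pi_i$ and $\wp_k$ executes a request of another task; and
\item \emph{intra-task blocking} on $\wp_k$, if $\wp_k$ executes a request of a vertex of $J_i$ off $\lambda_i$.
\end{itemize}
By Lemma~\ref{lem:ceiling}(a), exactly one of these cases applies. Further, $\lambda_i$ incurs
\begin{itemize}
\item \emph{local blocking}, if $v$ waits for a local resource whose holder is executing.
\end{itemize}

Let $P_i$, $B_i^k$, $b_i^k$ and $b_i^L$ be upper bounds on the durations of these four delays in any window of $\lambda_i$ of length $t$. Let $I_i^{\text{intra}}$, $I_i^A$ and $I_i^H$ bound the work that $\wp(\tau_i)$ performs in such a window for, respectively, the vertices of $J_i$ off $\lambda_i$, the agents other than those of $\lambda_i$, and the vertices of higher-priority tasks. Lemmas~\ref{lem:pacing}--\ref{lem:interf} supply these bounds. Put
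\[
B_i=\sum_{\wp_k\in\wp(\lambda_i)}B_i^k,\qquad b_i=b_i^L+\sum_{\wp_k\in\wp(\lambda_i)}b_i^k ,
\]
and let
\[
O_i=b_i^L+\sum_{\wp_k\in\wp(\lambda_i)\cap\wp(\tau_i)}(B_i^k+b_i^k)
\]
be the part of $B_i+b_i$ that arises in the cluster of $\tau_i$.

\begin{theorem}
\label{thm:rta}
Consider paced DPCP-p with any priorities, partitioning, classes and rates, and let
\begin{equation}
\label{eq:new}
\begin{split}
F(\lambda_i,t)={}&\mathcal{L}(\lambda_i)+P_i+B_i+b_i\\
&+(I_i^{\text{intra}}+I_i^A+I_i^H-O_i)/m_i .
\end{split}
\end{equation}
Suppose that every complete path $\lambda_i$ of every task $\tau_i$ has some $r_i\in(0,\hat R_i]$ with $F(\lambda_i,r_i)\leq r_i$. Then $R_i\leq\hat R_i$ for all $i$.
\end{theorem}
\begin{proof}
Otherwise let $J_i$, released at $a$, be a job that overruns first. Take a vertex pending at $a+\hat R_i$ and step back repeatedly to a predecessor that finished last. Extend the resulting path forward to a complete path $\lambda_i$. One of its vertices is pending at each instant of $[a,a+\hat R_i]$, so $[a,a+r_i)$ is a window of $\lambda_i$.

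At each instant of the window, one of the following holds for the pending vertex $v$ of $\lambda_i$: (I) $v$ or its agent executes; (II) $\lambda_i$ incurs one of the four delays; (III) $v$ is ready and not executing, or waits for a local resource whose holder is not executing. Let $\bar P$, $\bar B$, $\bar b$ and $\bar O$ be the actual durations that correspond to $P_i$, $B_i$, $b_i$ and $O_i$.

\emph{Cases (I) and (II).} Case (I) lasts strictly less than $\mathcal{L}(\lambda_i)$, because $\lambda_i$ is unfinished at $a+r_i$. Case (II) lasts $\bar P+\bar B+\bar b$.

\emph{Case (III).} Let its duration be $Y$. Critical sections are not nested, so the holder of a local resource is never suspended. Thus some vertex of $J_i$ is ready and not executing, and all $m_i$ processors perform work counted in $I=I_i^{\text{intra}}+I_i^A+I_i^H$. During the blocking counted in $\bar O$, the blocking critical section is also such work. These instants are disjoint from (III), so $m_iY+\bar O\leq I$.

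\emph{Total duration.} Adding the three cases gives
\[
r_i<\mathcal{L}(\lambda_i)+\bar P+\bar B+\bar b+(I-\bar O)/m_i .
\]
On the right, each delay has net coefficient $1$ or $1-1/m_i\geq0$, so it may be replaced by its upper bound. Hence $r_i<F(\lambda_i,r_i)$, a contradiction.
\end{proof}

\subsection{Upper Bounds on Pacing Delay and Blockings}
We first bound the delay that Rule~4 introduces.

\begin{lemma}
\label{lem:pacing}
The pacing delay is at most
\begin{equation*}
P_i=\sum_g\frac1{\rho_g}\Bigg(\sum_{(i,q)\in g}N_{i,q}\bar L_g
+\sum_{\substack{(h,q)\in g\\ \pi_h>\pi_i}}\eta_h(t)N_{h,q}L_{h,q}\Bigg),
\end{equation*}
where $g$ ranges over the paced classes that $\lambda_i$ uses.
\end{lemma}
\begin{proof}
During pacing delay, a request $\Re$ of $\lambda_i$ waits in a closed period of its class $g$. Closed periods of $g$ are disjoint, so at most one of those that delay $\Re$ began before $\Re$ was issued. It has length at most $\bar L_g/\rho_g$, and we charge it to $\Re$.

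Every other such period begins with a grant made while $\Re$ waits, and we charge it to the granted request. By Lemma~\ref{lem:ceiling}(c), this request comes from a higher-priority task or from $J_i$. In the second case its vertex is off $\lambda_i$, since $\lambda_i$ has only one pending vertex.

Thus each request of $J_i$ in $g$ is charged at most $\bar L_g/\rho_g$. For a higher-priority pair $(h,q)\in g$, at most $\eta_h(t)N_{h,q}$ requests are charged $L_{h,q}/\rho_g$ each.
\end{proof}

For blocking within the task we use the bounds of~\cite{Yang20}.

\begin{lemma}
\label{lem:intra}
The local blocking and the intra-task blocking on $\wp_k$ are at most
\begin{align*}
b_i^L&=\sum_{\ell_q\in\Phi^L:\ N^\lambda_{i,q}>0}(N_{i,q}-N^\lambda_{i,q})L_{i,q},\\
b_i^k&=\sum_{\ell_q\in\Phi(\wp_k)}(N_{i,q}-N^\lambda_{i,q})L_{i,q}.
\end{align*}
\end{lemma}
\begin{proof}
During either delay, a critical section of a vertex off $\lambda_i$ executes on a resource in the corresponding sum. These vertices use $\ell_q$ for at most $(N_{i,q}-N^\lambda_{i,q})L_{i,q}$ in total.
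\end{proof}

For inter-task blocking, let $Z_{j,k}=\sum_{\ell_q\in\Phi(\wp_k)}N_{j,q}L_{j,q}$. When all classes that $\lambda_i$ uses on $\wp_k$ are unpaced, we also retain the per-request argument of~\cite{Yang20}. In that case, for each $\ell_q\in\Phi(\wp_k)$ requested by $\lambda_i$, let $W_{i,q}$ be the least positive solution of
\begin{equation}
\label{eq:W}
W=L_{i,q}+b_i^k+\beta_i^k+\sum_{\pi_h>\pi_i}\eta_h(W)Z_{h,k},
\end{equation}
or $\infty$ if there is none. Summing over these resources, put $\nu^k=\sum_qN^\lambda_{i,q}$ and $\nu_h^k=\sum_qN^\lambda_{i,q}\eta_h(W_{i,q})$.

\begin{lemma}
\label{lem:inter}
The inter-task blocking on $\wp_k$ is at most
\begin{equation*}
\begin{split}
B_i^k={}&\sum_{\pi_h>\pi_i}\min\{\eta_h(t),\,\nu_h^k\}\,Z_{h,k}\\
&+\min\Big\{\xi_i^k(t),\ \sum_{\pi_j<\pi_i}\eta_j(t)Z_{j,k},\ \nu^k\beta_i^k\Big\},
\end{split}
\end{equation*}
where the entries with $\nu_h^k$ and $\nu^k$ are omitted if $\lambda_i$ uses a paced class on $\wp_k$.
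\end{lemma}
\begin{proof}
We bound the contribution of each higher-priority task, and that of all lower-priority tasks together. The agents of a task $\tau_j$ execute on $\wp_k$ for at most $\eta_j(t)Z_{j,k}$ in the window. Every blocking request is $i$-relevant by Lemma~\ref{lem:ceiling}(a), so the lower-priority contribution is at most $\xi_i^k(t)$ by Lemma~\ref{lem:amortized}.

For the remaining entries, let $\Re$ be a request of $\lambda_i$ to $\ell_q$ in an unpaced class, issued at time $x$. While $\Re$ is unfinished, the processor ceiling is at least $\pi_i$. By Lemma~\ref{lem:ceiling}, $\wp_k$ is then busy with requests, and at most one of them has lower priority. That one executes for at most $\beta_i^k$, which gives the entry $\nu^k\beta_i^k$.

Suppose that $\Re$ is unfinished at $x+W_{i,q}\leq a+t$. In $[x,x+W_{i,q})$, $\wp_k$ executes $\Re$ for less than $L_{i,q}$, and other requests for at most the sum of the last three terms of~(\ref{eq:W}). The total is less than $W_{i,q}$, although $\wp_k$ is busy throughout. So within the window, $\Re$ is unfinished during an interval of length at most $W_{i,q}$. It meets at most $\eta_h(W_{i,q})$ jobs of $\tau_h$, which gives the entry $\nu_h^k$.
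\end{proof}

\subsection{Upper Bounds on Interference}
The first two bounds below are again those of~\cite{Yang20}. The third is zero for heavy tasks.

\begin{lemma}
\label{lem:interf}
The interfering workloads are at most
\begin{align*}
I_i^{\text{intra}}&=\sum_{v_{i,x}\notin\lambda_i}C'_{i,x}+\sum_{\ell_q\in\Phi^L}(N_{i,q}-N^\lambda_{i,q})L_{i,q},\\
I_i^A&=\sum_{\wp_k\in\wp(\tau_i)}\Big(b_i^k+\sum_{j\neq i}\eta_j(t)Z_{j,k}\Big),\\
I_i^H&=\sum_{\pi_h>\pi_i,\ \wp(\tau_h)=\wp(\tau_i)}\eta_h(t)C_h .
\end{align*}
\end{lemma}
\begin{proof}
A vertex itself executes only its non-critical and local critical sections. The agents on $\wp_k$ that do not serve $\lambda_i$ serve either vertices of $J_i$ off $\lambda_i$ or other tasks. At most $\eta_j(t)$ jobs of any other task $\tau_j$ are present in the window.
\end{proof}

All terms of~(\ref{eq:new}) are now explicit, and we can compare the two bounds.

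\begin{corollary}
\label{cor:dominance}
Let all classes be unpaced and let $\tau_i$ be heavy. Evaluate~(\ref{eq:old}) as in~\cite{Yang20}, with the same $t$ and the same functions $\eta_j$. Then $F(\lambda_i,t)$ is at most the value of~(\ref{eq:old}) minus $O_i/m_i$.
\end{corollary}
\begin{proof}
Here $P_i=I_i^H=0$, and $b_i$, $I_i^{\text{intra}}$ and $I_i^A$ agree with~\cite[Lemmas 4--6]{Yang20}. In our notation, \cite[Lemma 3]{Yang20} bounds the inter-task blocking on $\wp_k$ by
\[
\min\Big\{\nu^k\beta_i^k+\sum_{\pi_h>\pi_i}\nu_h^kZ_{h,k},\ \sum_{j\neq i}\eta_j(t)Z_{j,k}\Big\}.
\]
Both entries are at least $B_i^k$.
\end{proof}

In the example of Sect.~\ref{sec:protocol}, take $\hat R_i=D_i$. Then $F(\lambda_1,300)=100+(50+75+50)=275$ and $F(\lambda_2,6000)=1000+4000+21\cdot20=5420$. Both tasks are schedulable.

\section{Task and Resource Partitioning}
\label{sec:partitioning}
It remains to choose the clusters, classes and rates. Let
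\[
s_\kappa=36\kappa^2+32\kappa+26 .
\]
Algorithm~\ref{alg:partition} keeps the global resources on processors of their own, as in~\cite{Hsiu11,Huang16}. It groups the requests on a processor by length, in powers of three. This serves two purposes. A closed period that delays a request was started by a request of comparable length, and the terms $\beta_{i,g}$ in~(\ref{eq:xi}) form a geometric series. The rate of a class is proportional to its density, with a factor that balances Lemma~\ref{lem:amortized} against Lemma~\ref{lem:pacing}. The algorithm runs in polynomial time and does not inspect the edges of the DAGs.

\begin{algorithm}[t]
\caption{Task, Resource and Class Partitioning}
\label{alg:partition}
\begin{algorithmic}[1]
\small
\Require the tasks, the resources, $m$, and $s=s_\kappa$
\Ensure priorities, clusters, resource placement, classes and rates
\State assign deadline-monotonic priorities
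\State reserve $m'=\lfloor m/2\rfloor$ processors for the global resources
\For{each global resource $\ell_q$}
\State place $\ell_q$ on a reserved processor of least total resource density
\EndFor
\For{each reserved processor}
\State group its pairs $(j,q)$ into classes by the index $\lceil\log_3L_{j,q}\rceil$
\State give each class $g$ the rate $\rho_g=6\kappa\sum_{(j,q)\in g}\delta_{j,q}$
\EndFor
\State give each task with $\delta_i>2/s$ a dedicated cluster of $\lceil s\delta_i/12\rceil$ unreserved processors
\State pack the other tasks on further unreserved processors by next-fit, with total density at most $4/s$ on each
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:capacity}
Consider constrained-deadline tasks that use at most $\kappa$ resources each. If $\Delta\leq1/s_\kappa$, then Algorithm~\ref{alg:partition} uses at most $m$ processors, and the condition of Theorem~\ref{thm:rta} holds with $r_i=\hat R_i=D_i$. Hence paced DPCP-p with this configuration has capacity bound $s_\kappa$.
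\end{theorem}
\begin{proof}
Write $s=s_\kappa$.

\emph{Processor count.} A heavy task gets $\lceil s\delta_i/12\rceil<s\delta_i/2$ processors, because $s\delta_i>2$. Each shared processor except the last holds density more than $4/s-2/s=2/s$. Apart from that last one, the tasks therefore use fewer than $s/2$ processors per unit of density. Since $\sum_i\delta_i\leq m/s$, these are fewer than $m/2$ processors. With the last one, the tasks use at most $\lceil m/2\rceil=m-m'$.

\emph{Resource density.} All resources together have density at most $m/s$, and $\delta^\Phi_q\leq1/s$. Just after $\ell_q$ is placed, its processor has resource density at most
\begin{equation}
\label{eq:density}
\frac{m/s-\delta^\Phi_q}{m'}+\delta^\Phi_q\leq\frac{m-1}{sm'}+\frac1s\leq\frac3s .
\end{equation}

Now fix a complete path $\lambda_i$ and let $t=D_i$. If $\pi_h>\pi_i$, then $D_h\leq D_i$. As $D_h\leq T_h$, we get
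\begin{equation}
\label{eq:eta}
\eta_h(D_i)\leq\lceil D_i/D_h\rceil+1\leq3D_i/D_h .
\end{equation}

\emph{Pacing delay.} For $(i,q)\in g$ we have $\bar L_g\leq3L_{i,q}$. With~(\ref{eq:eta}), the bracket in Lemma~\ref{lem:pacing} is at most $3D_i\sum_{(j,q)\in g}\delta_{j,q}$. So each class contributes at most $D_i/(2\kappa)$. The path uses at most $\kappa$ classes, and hence $P_i\leq D_i/2$.

\emph{Blocking.} Let $\wp_k\in\wp(\lambda_i)$. By~(\ref{eq:density}) and~(\ref{eq:eta}),
\[
b_i^k+\sum_{\pi_h>\pi_i}\eta_h(D_i)Z_{h,k}\leq9D_i/s .
\]
The resource of an $i$-relevant request is used by a task of priority at least $\pi_i$, whose deadline is at most $D_i$. By the last entry of~(\ref{eq:load}), the request has length bound at most $\Lambda=2D_i/s$. Let $z=\lceil\log_3\Lambda\rceil$. Then $\beta_{i,g}$ is $0$ for a class of index above $z$, at most $\Lambda$ for index $z$, and at most $3^y$ for index $y<z$. Since $\sum_{y<z}3^y=\frac32\cdot3^{z-1}<\frac32\Lambda$, we obtain
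\[
\beta_i^k+\sum_{g\text{ on }\wp_k}\beta_{i,g}\leq\Lambda+\Lambda+\tfrac32\Lambda=7D_i/s .
\]
By~(\ref{eq:density}), the rates on $\wp_k$ sum to at most $18\kappa/s$. Thus $\xi_i^k(D_i)\leq(18\kappa+7)D_i/s$, and
\[
B_i^k+b_i^k\leq(18\kappa+16)D_i/s .
\]
Each local resource adds at most $\delta_{i,q}D_i\leq D_i/s$ to $b_i^L$. The processors in $\wp(\lambda_i)$ and the local resources of $\tau_i$ number at most $\kappa$ together. Therefore $B_i+b_i\leq\kappa(18\kappa+16)D_i/s$.

\emph{Interference.} No agent runs in a cluster, so $I_i^A=0$. For a heavy task, $I_i^H=0$ and $I_i^{\text{intra}}/m_i\leq C_i/m_i\leq12D_i/s$. For a light task, (\ref{eq:eta}) gives $I_i^{\text{intra}}+I_i^H\leq3D_i\cdot4/s=12D_i/s$.

\emph{Total.} Since $\mathcal{L}(\lambda_i)\leq D_i/s$ and $O_i\geq0$,
\[
\frac{F(\lambda_i,D_i)}{D_i}\leq\frac12+\frac{18\kappa^2+16\kappa+13}{s}=1 .\qedhere
\]
\end{proof}

\begin{corollary}
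\label{cor:speedup}
For implicit-deadline tasks that use at most $\kappa$ resources each, paced DPCP-p with Algorithm~\ref{alg:partition} has speedup factor $s_\kappa$.
\end{corollary}
\begin{proof}
Speed $s_\kappa$ divides $\Delta$ by $s_\kappa$, so it suffices to show that a feasible task set has $\Delta\leq1$. Release all tasks periodically from time $0$, with maximal execution. Each path must fit within its deadline. The long-run demand is at most $m$ for the platform and at most $1$ for each lock. This bounds the first three entries of~(\ref{eq:load}).

For the last entry, $L_{i,q}\leq\mathcal{L}_i^\ast$ covers the case $j=i$. If $j\neq i$ and $L_{j,q}>2D_i$, then $\tau_j$ holds $\ell_q$ from the release of some job of $\tau_i$ until its deadline. That job needs $\ell_q$ and is late.
\end{proof}

\section{Discussions}
\label{sec:discussions}
Rule~4 requires one timestamp per class and one timer per processor. No task set has to be given up in exchange for the guarantee. One can first run the partitioning heuristic of~\cite{Yang20} with all classes unpaced, where Corollary~\ref{cor:dominance} applies, and turn to Algorithm~\ref{alg:partition} if it fails. The gain in Corollary~\ref{cor:dominance} is modest; the main improvement comes from pacing.

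Theorems~\ref{thm:rta} and~\ref{thm:capacity} hold for constrained deadlines, whereas Corollary~\ref{cor:speedup} assumes implicit ones. Some such assumption is needed, because federated scheduling has no constant speedup factor for constrained deadlines even without locks~\cite{Chen16}.

Algorithm~\ref{alg:partition} is designed for the worst case, and its constant is large: $s_1=94$. For sequential tasks with one request per job, the factors in~\cite{Huang16,Bruggen17} remain better. Theorem~\ref{thm:rta} is valid for all classes and rates, so these can be tuned to a given task set, as in our example. We have not evaluated such tuning experimentally.

\section{Analytical Comparisons}
\label{sec:comparisons}
This section compares the guarantee with lower bounds for other approaches. All task sets below have implicit deadlines.

\subsection{Baselines}
A protocol is \emph{eager} if, in a system with a single resource, the lock is never free while a request waits for it. DPCP-p is eager. So are FIFO-ordered and priority-ordered spin locks and semaphores, with local or remote execution.

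A deterministic online scheduler is \emph{edge-oblivious} if, at runtime, it cannot distinguish vertices of a job that have the same predecessors and the same parameters until they finish. It may be configured offline with full knowledge of the task set. Paced DPCP-p can be run in this way, since our analysis allows arbitrary tie-breaking.

\subsection{Results}
\begin{theorem}
\label{thm:eager}
Under federated scheduling on $m$ processors, with any partitioning and priorities, no eager protocol has a speedup factor below $(m-1)/5$. This holds even for sequential tasks and a single resource.
\end{theorem}
\begin{proof}
There are $m-1$ \emph{short} tasks of period $5$. Each repeats $m$ times a critical section of length $1/m^2$ followed by a non-critical section of length $1/m$. One \emph{long} task has period $3m+3$ and consists of $m$ critical sections of length $1$.

\emph{Feasibility.} Give each task a processor, divide time into frames of length $3$, and let each job wait for the start of a frame. The short jobs run in the first two units of a frame, with an eager lock. Their critical sections total less than $1$, and each has non-critical work $1$, so they all finish there. The long job executes one critical section in the last unit of each frame. All deadlines are met at speed $1$.

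\emph{Eager protocols.} Let the speed be $s<(m-1)/5$. The non-critical sections of the short tasks have total utilization $(m-1)/(5s)>1$. So the short tasks cannot all share a processor with the long task. Pick one in a different cluster. Release one job of it and one long job at time $0$, with maximal execution, and release nothing else.

Suppose that the short job finishes by time $5$. By then the long job completes at most $5s<m-1$ critical sections, so it is unfinished throughout. During each of the first $m-1$ non-critical sections of the short job, the long job has its cluster to itself and no competitor for the lock. It therefore obtains the lock, and it must complete that critical section before the short job executes its next one. So it completes $m-1$ critical sections by time $5$, a contradiction.
\end{proof}

Thus for $\kappa=1$, pacing lowers the speedup factor from $\Omega(m)$ to a constant. We next show that the quadratic dependence on $\kappa$ is necessary. The construction uses tasks of widely separated frequencies, an idea of Feige and Scheideler~\cite{Feige02} that gives one factor of $\kappa$. For the second factor, each task passes through several stages, and a tree of tasks covers every combination of stages.

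\begin{theorem}
\label{thm:lower}
For every $\kappa\geq1$ and $0<s<\kappa(\kappa+1)/2$ there are a number $m$ of processors and two task sets, with at most $\kappa$ resources per task, such that
\begin{itemize}
\item[(a)] the first has $\Delta\leq1$ and is infeasible at speed $s$; and
\item[(b)] the second is feasible at speed $1$, but every edge-oblivious scheduler misses a deadline at speed $s$.
\end{itemize}
Hence no scheduler has capacity bound $s$, and no edge-oblivious scheduler has speedup factor $s$.
\end{theorem}
\begin{proof}
Choose $\alpha>1$ such that $u=\alpha s<\kappa(\kappa+1)/2$. We prove the claims with load $\alpha$ in place of $1$, and with speeds $\alpha$ and $u$ in place of $1$ and $s$. Dividing all execution times by $\alpha$ then gives the theorem.

\emph{Construction.} Let $M>2\max\{\kappa,u\}$ be a large integer, and put $p_d=M^{-d}$ and $e_d=M^{-\kappa-2d}$. A \emph{word} of length $d$ is a sequence $w=(c_1,\dots,c_d)$ of integers with $1\leq c_j\leq\kappa-j+1$. There is a task $\tau_w$ for every word of length $0,\dots,\kappa-1$, and a resource $\ell_w$ for every word of length $1,\dots,\kappa$. The number $n$ of tasks depends only on $\kappa$. Let $m=2\kappa n$.

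Let $w$ have length $d<\kappa$. Task $\tau_w$ has period $p_d$. It \emph{owns} the $\kappa-d$ resources $\ell_{wc}$, and it \emph{probes} the $d$ resources indexed by the nonempty prefixes of $w$, including $w$ itself. A job has stages $c=1,\dots,\kappa-d$, each of $M^{\kappa+d-1}$ rounds. A round of stage $c$ is a \emph{probe vertex} followed by $M$ parallel \emph{bulk vertices}.
\begin{itemize}
\item The probe vertex has one critical section of length $\epsilon$ on each probed resource. For $d=0$ it is a non-critical section of length $\epsilon$.
\item Each bulk vertex is one critical section of length $e_d$ on $\ell_{wc}$.
\end{itemize}
The bulk work of a stage is $M^{\kappa+d}e_d=p_d$.

The rounds of a job are ordered stage by stage. In the first task set, all bulk vertices of a round precede the probe vertex of the next round. In the second, only one of them does, which we call the \emph{spine vertex}. The probe and spine vertices form a path, the \emph{spine}.

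Take $\epsilon$ so small that $\kappa\epsilon\leq e_{\kappa-1}$ and that probes add at most $1/M$ to the density of any resource. Then paths of $\tau_w$ have length at most $2\kappa p_d/M$. Each task has density at most $2\kappa$, and each resource has density at most $1+1/M$. No vertex is longer than $e_0=p_{\kappa-1}/M$. Hence $\Delta\leq1+1/M\leq\alpha$ for large $M$.

\emph{Part (a): a crowded interval.} Release the first task set periodically from time $0$, with maximal execution. Suppose that some schedule at speed $u$ meets all deadlines. Let $S_{wc}$ be the set of times at which a bulk vertex executes on $\ell_{wc}$. Cut each period of $\tau_w$ at the completion times of all stages but the last. This gives $\kappa-d$ \emph{stage intervals}. The $c$th of them meets $S_{wc}$ in measure exactly $p_d/u$, so its length is at least $p_d/u$.

We construct words $w_0,\dots,w_\kappa$, each extending the previous one by a letter, and intervals $X_d$ with $|X_d|\geq Mp_d/u$. Let $f_d(x)$ be the number of the sets $S_{w_1},\dots,S_{w_d}$ that contain $x$. We require that the mean of $f_d$ over $X_d$ be at least
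\begin{equation}
\label{eq:mean}
\frac1u\sum_{j=0}^{d-1}(\kappa-j)-\frac{2u\kappa d}{M}.
\end{equation}
Start with the empty word and $X_0=[0,M/u)$.

Given $w_d$ and $X_d$ with $d<\kappa$, let $X'$ be the union of the periods of $\tau_{w_d}$ that lie within $X_d$. It is nonempty, and it omits at most $2p_d\leq2u|X_d|/M$ of $X_d$. Since $0\leq f_d\leq\kappa$, passing to $X'$ lowers the mean of $f_d$ by at most $2u\kappa/M$. On every stage interval of $\tau_{w_d}$ in $X'$, add to $f_d$ the indicator of $S_{w_dc}$, where $c$ is the number of that stage. This raises the mean over $X'$ by exactly $(\kappa-d)/u$. Some stage interval, say of stage $c$, has at least the resulting mean. Take it as $X_{d+1}$ and put $w_{d+1}=w_dc$. Then $|X_{d+1}|\geq p_d/u=Mp_{d+1}/u$, and~(\ref{eq:mean}) holds for $d+1$.

\emph{Part (a): small overlaps.} Let $X=X_\kappa$, so that $|X|\geq e_0/u$. Let $0\leq j<d<\kappa$. Task $\tau_{w_j}$ owns $\ell_{w_{j+1}}$, and $\tau_{w_d}$ probes it. Between the bulk vertices of two different rounds, in the same job or not, $\tau_{w_d}$ executes a whole probe vertex. So while one bulk vertex holds $\ell_{w_{j+1}}$, $\tau_{w_d}$ executes bulk vertices of at most one round. This takes time at most $Me_d/u\leq e_j/(Mu)$.

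These holding intervals are disjoint and have length at least $e_j/u$. At most $u|X|/e_j+2\leq3u|X|/e_j$ of them meet $X$. Therefore
\[
|S_{w_{j+1}}\cap S_{w_{d+1}}\cap X|\leq3|X|/M .
\]
Every integer $f\geq0$ satisfies $f\leq1+\binom f2$. So the mean of $f_\kappa$ over $X$ is at most $1+3\kappa^2/M$. With~(\ref{eq:mean}), this gives
\[
\frac{\kappa(\kappa+1)}{2u}\leq1+\frac{(3+2u)\kappa^2}{M},
\]
which is false for large $M$. This proves (a).

\emph{Part (b): edge-oblivious schedulers.} Run such a scheduler at speed $u$ on the second task set, with the same releases. It cannot distinguish the bulk vertices of a round, and they finish one at a time. In every round, let the one that finishes last be the spine vertex. This choice is consistent with everything the scheduler has observed. The resulting schedule respects all edges of the first task set, so it misses a deadline by (a).

\emph{Part (b): feasibility.} We describe a schedule in units of work; at speed $\alpha$ all durations are divided by $\alpha$. A vertex that finishes early is padded with idle time. Let $Q=\lceil\sqrt M\rceil$. A frame has one private slot of length $2e_0$ for each task, followed by a common slot of length $Qe_0$.

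A job of $\tau_w$, where $w$ has length $d$, waits for the next frame. It then executes its spine in its private slots, starting a vertex only if it fits. Each such slot but the last completes at least $e_0$ of the spine. Once the spine is finished, all remaining bulk vertices are pending. The job executes them in the common slots, on all its owned resources in parallel. They fill these slots without gaps, since $e_0$ is a multiple of $e_d$.

Each resource has one owner, so no lock is contested, and at most $\kappa n\leq m$ processors are busy. The job finishes within $3+2\kappa p_d/(Me_0)+p_d/(Qe_0)$ frames. Since $e_0\leq p_d/M$, its response time at speed $\alpha$ is at most
\[
\frac{p_d}{\alpha}\,(2n+Q)\Big(\frac{2\kappa+3}{M}+\frac1Q\Big).
\]
The product of the last two factors tends to $1$ as $M\to\infty$. For large $M$, every job thus finishes by its deadline, before the next job of its task arrives.
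\end{proof}

\section{Related Work}
\label{sec:related}
Our framework, the classification of blocking and interference, and the per-request bound come from DPCP-p~\cite{Yang20}, which builds on~\cite{Raj88,Sha90}. Other work under federated scheduling treats spin locks~\cite{Dinh18,Jiang21}, semaphores~\cite{Jiang19} and hybrid locks~\cite{Chen21}. The path argument in Theorem~\ref{thm:rta} goes back to Graham~\cite{Graham69}. The discount $O_i/m_i$ adapts the accounting of Jiang et al.~\cite{Jiang21} for spin locks, and bounding each competing task separately follows Brandenburg~\cite{Brandenburg13}. Multi-path bounds~\cite{He22,He23} sharpen Graham's bound for DAGs without locks. They address the interference term, and we do not use them.

Andersson and Easwaran~\cite{Andersson10} gave an early speedup result for sequential tasks with one request per job. In that setting, resource-oriented partitioning has speedup factor $11-6/(m+1)$~\cite{Huang16}, and release enforcement lowers it to $6$~\cite{Bruggen17}. The dependency graph approach~\cite{Chen18,Chen20} fixes the order of critical sections offline. For frame-based tasks with several critical sections, it inherits the approximation ratios of job shop scheduling. Paced DPCP-p needs neither the release times nor the order of requests in advance.

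Rate limits are a standard tool in network analysis~\cite{Cruz91}. Scheduler-cooperative locks~\cite{Patel20} delay threads according to their lock usage in order to achieve fairness. Rounding operation lengths to geometric classes is familiar from shop scheduling~\cite{Shmoys94}. Our contribution is to combine rate limits per length class with priority ceilings and to bound the resulting response times. In Theorem~\ref{thm:lower}, the separated frequencies follow~\cite{Feige02,Mastrolilli11}. Hiding the critical vertex among identical siblings is a standard device in non-clairvoyant scheduling, see e.g.~\cite{He07}.

\section{Conclusion}
Pacing the grants of DPCP-p removes the dependence of lower-priority blocking on the number of requests. For DAG tasks with non-nested critical sections and at most $\kappa$ resources each, the best capacity bound relative to~(\ref{eq:load}) is $\Theta(\kappa^2)$. For implicit deadlines, the best speedup factor of an edge-oblivious scheduler is also $\Theta(\kappa^2)$. The leading constant remains open, as do nested critical sections and the best speedup factor of efficient schedulers that exploit the DAG edges at runtime.

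\begin{thebibliography}{99}
\bibitem{Andersson10} B. Andersson and A. Easwaran. Provably good multiprocessor scheduling with resource sharing. \emph{Real-Time Systems}, 2010.
\bibitem{Brandenburg13} B. B. Brandenburg. Improved analysis and evaluation of real-time semaphore protocols for P-FP scheduling. In \emph{RTAS}, 2013.
\bibitem{Chen16} J.-J. Chen. Federated scheduling admits no constant speedup factors for constrained-deadline DAG task systems. \emph{Real-Time Systems}, 2016. arXiv:1510.07254.
\bibitem{Chen20} J.-J. Chen, J. Shi, G. von der Br\"uggen, and N. Ueter. Scheduling of real-time tasks with multiple critical sections in multiprocessor systems. arXiv:2007.08302, 2020.
\bibitem{Chen18} J.-J. Chen, G. von der Br\"uggen, J. Shi, and N. Ueter. Dependency graph approach for multiprocessor real-time synchronization. In \emph{RTSS}, 2018. arXiv:1809.02892.
\bibitem{Chen21} Z. Chen, H. Lei, M. Yang, Y. Liao, and L. Qiao. A hierarchical hybrid locking protocol for parallel real-time tasks. \emph{ACM Trans. Embed. Comput. Syst.}, 20(5s), 2021.
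\bibitem{Cruz91} R. L. Cruz. A calculus for network delay, part I: Network elements in isolation. \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem{Dinh18} S. Dinh, J. Li, K. Agrawal, C. Gill, and C. Lu. Blocking analysis for spin locks in real-time parallel tasks. \emph{IEEE Trans. Parallel Distrib. Syst.}, 2018.
\bibitem{Feige02} U. Feige and C. Scheideler. Improved bounds for acyclic job shop scheduling. \emph{Combinatorica}, 2002.
\bibitem{Graham69} R. L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.}, 1969.
\bibitem{He22} Q. He, N. Guan, M. Lv, X. Jiang, and W. Chang. Bounding the response time of DAG tasks using long paths. In \emph{RTSS}, 2022. arXiv:2211.08800.
\bibitem{He23} Q. He, N. Guan, S. Zhao, and M. Lv. Multi-path bound for DAG tasks. arXiv:2310.15471, 2023.
\bibitem{He07} Y. He, H. Sun, and W.-J. Hsu. Adaptive scheduling of parallel jobs on functionally heterogeneous resources. In \emph{ICPP}, 2007.
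\bibitem{Hsiu11} P.-C. Hsiu, D.-N. Lee, and T.-W. Kuo. Task synchronization and allocation for many-core real-time systems. In \emph{EMSOFT}, 2011.
\bibitem{Huang16} W.-H. Huang, M. Yang, and J.-J. Chen. Resource-oriented partitioned scheduling in multiprocessor systems: How to partition and how to share? In \emph{RTSS}, 2016.
\bibitem{Jiang21} X. Jiang, N. Guan, H. Du, W. Liu, and W. Yi. On the analysis of parallel real-time tasks with spin locks. \emph{IEEE Trans. Computers}, 2021. arXiv:2003.08233.
\bibitem{Jiang19} X. Jiang, N. Guan, W. Liu, and M. Yang. Scheduling and analysis of parallel real-time tasks with semaphores. In \emph{DAC}, 2019.
\bibitem{Li14} J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill, and A. Saifullah. Analysis of federated and global scheduling for parallel real-time tasks. In \emph{ECRTS}, 2014.
\bibitem{Mastrolilli11} M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. \emph{J. ACM}, 2011.
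\bibitem{Patel20} Y. Patel, L. Yang, L. Arulraj, A. C. Arpaci-Dusseau, R. H. Arpaci-Dusseau, and M. M. Swift. Avoiding scheduler subversion using scheduler-cooperative locks. In \emph{EuroSys}, 2020.
\bibitem{Raj88} R. Rajkumar, L. Sha, and J. P. Lehoczky. Real-time synchronization protocols for multiprocessors. In \emph{RTSS}, 1988.
\bibitem{Sha90} L. Sha, R. Rajkumar, and J. P. Lehoczky. Priority inheritance protocols: An approach to real-time synchronization. \emph{IEEE Trans. Computers}, 1990.
\bibitem{Shmoys94} D. B. Shmoys, C. Stein, and J. Wein. Improved approximation algorithms for shop scheduling problems. \emph{SIAM J. Comput.}, 1994.
\bibitem{Bruggen17} G. von der Br\"uggen, J.-J. Chen, W.-H. Huang, and M. Yang. Release enforcement in resource-oriented partitioned scheduling for multiprocessor systems. In \emph{RTNS}, 2017.
\bibitem{Yang20} M. Yang, Z. Chen, X. Jiang, N. Guan, and H. Lei. DPCP-p: A distributed locking protocol for parallel real-time tasks. In \emph{DAC}, 2020. arXiv:2007.00706.
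\end{thebibliography}
\end{document}
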